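# Metric Entropy and Minimax Risk in Classification without a Common Marginal Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haussler and Opper determined the exponent of the minimax relative entropy risk in classification from the metric entropy of the model class, assuming that all models give the instances the same distribution. They left the general case open. We determine the exponent for every class of joint distributions. It is governed by the entropy of covers that may be chosen after seeing unlabeled instances, at a price of $\epsilon^2$ per instance. We then study when ordinary metric entropy still gives the right exponent. For a class of metric order $\alpha$ it does so if the marginals have metric order at most $2\alpha/(2+\alpha)$, and this threshold is sharp. It also does so for generative models whose class-conditional distributions range over any convex set.

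## 1 Introduction

A classification method is shown independent examples, each consisting of an instance $X$ and its class $Y$. It must then assign probabilities to the possible classes of a new instance. What is known beforehand is described by a *comparison class* $\Theta$ of joint distributions for $(X,Y)$. We measure the error of a prediction by relative entropy, and ask how fast the minimax risk over $\Theta$ decreases with the number $n$ of examples.

The main theorem of Haussler and Opper [11, Theorem 5] answers this question when all members of $\Theta$ have the same marginal distribution on $X$. If the Hellinger metric entropy of $\Theta$ grows like $\epsilon^{-\alpha}$, the risk has exponent $2/(2+\alpha)$. The assumption excludes many standard models. In a generative model, for instance, one specifies a distribution of instances for each class, and changing any one of them changes the marginal. The last problem posed in [11] is to remove the assumption.

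We remove it from the main theorem and put no other assumption in its place. The marginal and the conditional distribution may be tied together in any way, and no dominating measure or bound on likelihood ratios is needed. The formula $2/(2+\alpha)$ remains true once the entropy accounts for what unlabeled instances reveal. A local version of this entropy can have negative order, and the same formula then gives the rates faster than $1/n$.

Section 2 defines the risks. Sections 3 and 4 introduce the entropies and the properties of Hellinger distance that we use. The main result, Theorem 9, is in section 5. Section 6 gives two explicit results in terms of ordinary metric entropy, one for small sets of marginals and one for convex generative models. Section 7 treats cumulative risk. Section 8 shows that the Assouad density, which gives the exact constant for noisy two-class learning in [11], no longer does so when the marginal varies. Section 9 lists what remains open.

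Entropy methods for minimax risk go back to Le Cam [15] and Birgé [5], who also introduced local entropy. They were developed for relative entropy in [12, 20]. The closest result for an unknown marginal is that of Bilodeau, Foster and Roy [4], which follows work on regression by Rakhlin, Sridharan and Tsybakov [18]. They pair a set of conditional distributions with *all* marginals, and find the risk up to logarithmic factors when the worst-case empirical entropy has logarithmic or polynomial growth. That entropy ignores restrictions on the marginal and ties between the marginal and the conditional distribution.

Restricted families of marginals were considered by Benedek and Itai [3]. For such families, an entropy bound under each marginal does not imply learnability [9], and there is no finitary combinatorial characterization [16]. Covers built from unlabeled data appear in [1]. The randomized covers used here are the *non-uniform covers* of Hopkins, Kane, Lovett and Mahajan [13], who obtain them by running a learner on all labelings of $n$ instances. This gives covers of logarithmic size $O(n)$, which is enough for learnability but too large to identify a rate. We sample the labelings instead, charge for the instances, and localize. Other borrowed ideas are credited where they are used.

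## 2 Relative entropy and minimax risk

### 2.1 General setting

Instances lie in an arbitrary measurable space, and there are $K\ge2$ classes. A *kernel* $q$ assigns measurably to each instance $x$ a distribution $q(x)=q(\cdot|x)$ on the classes. A model $\theta$ consists of a marginal $\mu_\theta$ and a kernel $p_\theta$. Its joint distribution is $P_\theta$, and distinct models have distinct joint distributions. The regret of a kernel $q$ is

$$\ell_\theta(q)=\int D_{KL}(p_\theta(x)\|q(x))\,d\mu_\theta(x).$$

Logarithms are natural. As in [11], the minimax risk and the cumulative minimax risk are

$$r_n=\inf_{\hat q_n}\sup_{\theta\in\Theta}E_\theta\,\ell_\theta(\hat q_n),\qquad R_n=\inf_{\hat q_1,\dots,\hat q_n}\sup_{\theta\in\Theta}\sum_{t=1}^nE_\theta\,\ell_\theta(\hat q_t),$$

where $\hat q_t$ is computed from the first $t-1$ examples. All methods are jointly measurable in their inputs and in $x$. Randomized methods may be allowed, since $\ell_\theta$ is convex.

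The sequence $r_n$ is nonincreasing and at most $\log K$, and $R_n$ is nondecreasing. Averaging the $n$ kernels of an on-line method gives the first inequality in

$$nr_n\le R_n\le\sum_{t=1}^nr_t. \tag{1}$$

Given kernels $q_j$ and weights $w_j$ of sum at most 1, the Bayes method assigns each label sequence at least $w_j$ times its probability under $q_j$. Its cumulative regret under any $\theta$ is therefore at most

$$\min_j\{n\ell_\theta(q_j)+\log(1/w_j)\}. \tag{2}$$

### 2.2 Dropping the common marginal distribution

Write $\Phi=\{\mu_\theta:\theta\in\Theta\}$. When $\Phi$ is a single point, classification is equivalent to estimating $P_\theta$, and the proofs in [11] rest on this equivalence. For larger $\Phi$ it fails. The learner is not required to estimate $\mu_\theta$, although its error is measured under $\mu_\theta$. Also, the instances may carry information about $p_\theta$ before any label is seen. We therefore work with the classification problem directly.

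## 3 Covering numbers and metric entropy

**Definition 1.** The *metric entropy* $\mathcal K_\epsilon(S)$ of a metric space $S$ is the logarithm of the least number of sets of diameter at most $\epsilon$ that partition $S$. Its *upper metric order* and *upper dimension* are

$$\overline{\mathbf{mo}}(S)=\limsup_{\epsilon\to0}\frac{\log(1+\mathcal K_\epsilon(S))}{\log(1/\epsilon)},\qquad \overline{\mathbf{dim}}(S)=\limsup_{\epsilon\to0}\frac{\mathcal K_\epsilon(S)}{\log(1/\epsilon)}.$$

The bar is dropped when the limit exists.

A set is *$\epsilon$-separated* if its points are more than $\epsilon$ apart. If every such set has at most $M$ points, then $\mathcal K_{2\epsilon}(S)\le\log M$.

Suppose now that each model has its own measure $D_\theta(q)$ of the distance from $p_\theta$ to a kernel $q$. It is specified in the next section.

**Definition 2.** A *covering rule* of size $M$ is a randomized rule that receives $m\ge0$ unlabeled instances and returns $M$ kernels. It *$\epsilon$-covers* $\theta$ if, when the instances are drawn independently from $\mu_\theta$, with probability at least $3/4$ some returned kernel has $D_\theta(q)\le\epsilon$. Let $\mathcal N_\epsilon(m)$ be the least size of a rule that $\epsilon$-covers every $\theta\in\Theta$.

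A *local* rule receives a kernel $g$ as well. Let $\mathcal N^{loc}_\epsilon(m)$ be the least size of a local rule that, for every $g$, $\epsilon$-covers every $\theta$ with $D_\theta(g)\le150\epsilon$. Either number is infinite if no such rule exists.

Measurability of a local rule means that its output is jointly measurable in any parameter on which $g$ depends measurably. Any constant larger than 150 would serve equally well.

**Definition 3.** The *conditional entropy* and the *local conditional entropy* of $\Theta$ are

$$\mathcal K^*_\epsilon=\sup_{\delta\ge\epsilon}\ \min_{m\ge0}\ \{\log\mathcal N_\delta(m)+m\delta^2\},$$

$$\mathcal K^{loc}_\epsilon=\epsilon^2+\sup_{\delta\ge\epsilon}\ \frac{\epsilon^2}{\delta^2}\min_{m\ge0}\ \{\log\mathcal N^{loc}_\delta(m)+m\delta^2\}.$$

Their orders are

$$\alpha^*=\limsup_{\epsilon\to0}\frac{\log(1+\mathcal K^*_\epsilon)}{\log(1/\epsilon)}\in[0,\infty],\qquad \alpha^{loc}=\limsup_{\epsilon\to0}\frac{\log\mathcal K^{loc}_\epsilon}{\log(1/\epsilon)}\in[-2,\infty].$$

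No labels enter these definitions. The suprema make $\mathcal K^*_\epsilon$ and $\mathcal K^{loc}_\epsilon/\epsilon^2$ monotone. The price $\delta^2$ is natural because choosing among $M$ kernels to accuracy $\delta$ takes about $\delta^{-2}\log M$ examples.

## 4 Hellinger distance

Let $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. We give $\Phi$ the metric $H$ and $\Theta$ the metric $H(P_\theta,P_{\theta'})$, and we set

$$D_\theta(q)^2=\int H(p_\theta(x),q(x))^2\,d\mu_\theta(x).$$

We use the following standard facts. The function $H^2$ is jointly convex and at most $D_{KL}$. The total variation distance between $P^m$ and $Q^m$ is at most $\sqrt m\,H(P,Q)$. Under $P^m$, the likelihood of $Q$ reaches that of $P$ with probability at most $(1-H(P,Q)^2/2)^m$. For every event $A$,

$$D_{KL}(P\|Q)\ge P(A)\log\frac1{Q(A)}-\log2. \tag{3}$$

Finally, for $a\ge0$ and $b>0$,

$$a\log(a/b)-a+b\le\big(2+\log_+(a/b)\big)(\sqrt a-\sqrt b)^2. \tag{4}$$

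This is the pointwise form of [6, Lemma 5]. With $u=\sqrt{a/b}$, it follows from $\log u\le(u-1)/\sqrt u$ for $u\ge1$ and $\log u\le2(u-1)/(u+1)$ for $u\le1$.

Pairwise Hellinger distances cannot determine the risk of a general class. To see this, index models by $i\ge1$. Let $X=(T,\omega)$, where $\omega$ is a sequence of fair bits independent of $T$, and let $Y=\omega_i$. In a first class, $T$ is $0$ or $i$ with equal probability. In a second, $T$ is a sequence of fair bits conditioned on $T_i=1$. In both classes, any two models have squared distance $3/2$, their marginals have squared distance $1$, and their kernels have squared distance $1$ under every marginal.

In the first class $r_n\le2^{-n}\log2$. In the second, put a uniform prior on $M$ indices and let $M\to\infty$. The posterior is uniform on the indices consistent with the data, and their number tends to infinity. Their predictions at the new instance are independent fair bits. Hence $r_n=\log2$ for every $n$.

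The conditional entropy is nevertheless related to the ordinary one.

**Lemma 4.** *We have $\mathcal K^*_\epsilon\le\mathcal K_{\epsilon/2}(\Theta)$. If $\mathcal K^*_\epsilon<\infty$ and $\delta=\epsilon/(4\sqrt{1+\mathcal K^*_\epsilon})$, then*

$$\mathcal K_{6\epsilon}(\Theta)\le\mathcal K^*_\epsilon+\mathcal K_\delta(\Phi)+\log2.$$

*Proof.* The triangle inequality for joint distributions gives

$$D_\theta(p_{\theta'})\le H(P_\theta,P_{\theta'})+H(\mu_\theta,\mu_{\theta'})\le2H(P_\theta,P_{\theta'}).$$

So one kernel from each cell of a partition of diameter $\epsilon/2$ forms a cover with $m=0$.

For the second bound, take a rule that $\epsilon$-covers $\Theta$ with $\log M+m\epsilon^2\le\mathcal K^*_\epsilon$. Then $\sqrt m\,\delta\le1/4$. Partition $\Phi$ into cells of diameter at most $\delta$. Let $S\subseteq\Theta$ be a finite $3\epsilon$-separated set whose marginals lie in one cell, and feed the rule instances from a fixed member of that cell. By the total variation bound, each $\theta\in S$ is within $\epsilon$ of a returned kernel with probability at least $1/2$. No kernel serves two members of $S$, because

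$$H(P_\theta,P_{\theta'})\le D_\theta(q)+H(\mu_\theta,\mu_{\theta'})+D_{\theta'}(q).$$

Hence $|S|\le2M$. Summing over the cells proves the claim. ∎

For a common marginal $\mathcal K_\delta(\Phi)=0$. Then $\mathcal K^*$ is the entropy used in [11], up to constant factors in $\epsilon$ and an additive $\log2$.

The next three lemmas turn covers into classification methods. For $0<\epsilon\le1$ put

$$L_\epsilon=2+\log(K/\epsilon^2).$$

**Lemma 5.** *Every kernel $q$ can be changed into a kernel $\tilde q$ such that $\ell_\theta(\tilde q)\le L_\epsilon(D_\theta(q)^2+2\epsilon^2)$ for all $\theta$. If all $p_\theta(y|x)\ge\lambda>0$, then $L_\epsilon$ may be replaced by $4\lambda^{-1}\log K$.*

*Proof.* Take $\tilde q=(1-\epsilon^2)q+\epsilon^2/K$, and use (4) and the convexity of $H^2$.

For the second claim, keep $q(x)$ if all its entries are at least $\lambda/4$. There (4) applies with factor $2+\log(4/\lambda)\le4\lambda^{-1}\log K$. Otherwise use the uniform distribution. There the regret is at most $\log K$, while $H(p_\theta(x),q(x))^2\ge\lambda/4$. ∎

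The following selection rule uses the test statistic of Baraud and Birgé [2]. It does not require the marginal to be known.

**Lemma 6.** *Suppose one of $q_1,\dots,q_M$ has $D_\theta(q_j)\le\delta$. From $s\ge5\delta^{-2}\log(20M)$ examples one can select a member $\hat q$ with $D_\theta(\hat q)\le9\delta$ with probability at least $19/20$.*

*Proof.* For kernels $u,w$ let $\psi=(\sqrt u-\sqrt w)/(\sqrt u+\sqrt w)$, a function of $(x,y)$, with $0/0=0$. Put $\Psi(u,w)=\frac18\sum_{i\le s}\psi(X_i,Y_i)$.

Fix $x$ and let $a,b,c$ be the unit vectors $\sqrt{u(x)},\sqrt{w(x)},\sqrt{p_\theta(x)}$. Write $z=(a+b)/2$, $\xi=\|c-a\|$ and $\zeta=\|c-b\|$. We have $|\psi|\le1$, $z\psi=(a-b)/2$ and $\sum_yz^2\psi=0$. Expanding $c$ around $z$ gives

$$\sum_yc^2\psi\le\langle a-b,c-z\rangle+\|c-z\|^2\le\frac{\zeta^2-\xi^2}2+\frac{(\xi+\zeta)^2}4\le\frac{3\zeta^2}2-\frac{\xi^2}6,$$

$$\sum_yc^2\psi^2\le\tfrac12\|a-b\|^2+2\|c-z\|^2=\xi^2+\zeta^2.$$

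Since $e^v\le1+v+\frac23v^2$ for $|v|\le\frac18$, it follows that

$$E_\theta e^{\Psi(u,w)}\le\exp\{sD_\theta(w)^2/5-sD_\theta(u)^2/96\}.$$

Let $q^*$ be a member with $D_\theta(q^*)\le\delta$, and let $B=2s\delta^2/5$. By Markov's inequality, with probability at least $19/20$,

$$\Psi(q_j,q^*)\le B-sD_\theta(q_j)^2/96\quad\text{for all }j.$$

Choose the member $\hat q$ that minimizes $\max_j\Psi(q_j,\hat q)$. On this event $-\Psi(\hat q,q^*)=\Psi(q^*,\hat q)\le B$. Thus $sD_\theta(\hat q)^2/96\le2B$, and $D_\theta(\hat q)\le9\delta$. ∎

To raise the confidence we use the metric median of Nemirovski and Yudin (see [14]). Since $D_\theta$ is unknown, we apply it separately at each instance.

**Lemma 7.** *Any $J$ kernels can be combined into one kernel $\bar q$ with the following property. For every $\theta$ and $\delta$, if at least $3J/5$ of them have $D_\theta\le\delta$, then $D_\theta(\bar q)\le8\delta$.*

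*Proof.* Let $\bar q(x)$ be the first $q_j(x)$ that minimizes the radius of a Hellinger ball around it containing more than half of $q_1(x),\dots,q_J(x)$. Let $a(x)$ be the least such radius around $p_\theta(x)$. The chosen radius is at most $2a(x)$. Two majorities intersect, so $H(p_\theta(x),\bar q(x))\le3a(x)$.

Let $\Gamma$ index the kernels with $D_\theta\le\delta$. At least $|\Gamma|-J/2\ge|\Gamma|/6$ of them are at distance at least $a(x)$ from $p_\theta(x)$. Hence

$$a(x)^2\le\frac6{|\Gamma|}\sum_{j\in\Gamma}H(p_\theta(x),q_j(x))^2.$$

Integration gives $D_\theta(\bar q)^2\le54\delta^2$. ∎

The last lemma turns a classification method into a cover. It combines the idea of running a learner on artificial labels [13] with the change of measure behind Fano's inequality and fractional covering bounds [7].

**Lemma 8.** *Let a method $\hat q$ use $m$ examples, let $Q(y^m|x^m)$ be a conditional distribution on label sequences, and let $R,\delta>0$. There is an $M$, depending only on $R$, with $\log M\le120R$ and the following property. The rule that runs $\hat q$ on $M$ independent labelings drawn from $Q(\cdot|X^m)$ $\delta$-covers every $\theta$ for which*

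$$E_\theta D_\theta(\hat q)^2\le\delta^2/32\quad\text{and}\quad E_\theta D_{KL}\big(P_\theta^m(\cdot|X^m)\,\|\,Q(\cdot|X^m)\big)\le R.$$

*Proof.* Call a run successful if $D_\theta(\hat q)\le\delta$. With true labels it fails with probability at most $1/32$. If $R\le1/32$, Pinsker's inequality shows that simulated labels add at most $1/8$ to this probability, so $M=1$ works.

Otherwise take $M=\lceil12e^{32R}\rceil$, for which $\log M\le120R$. By Markov's inequality, with probability at least $7/8$ the instances satisfy two conditions: the conditional relative entropy is at most $16R$, and true labels succeed with conditional probability at least $1/2$. For such instances, (3) shows that each simulated labeling succeeds with probability at least $e^{-32R}/4$. All $M$ fail with probability at most $e^{-3}<1/8$. ∎

## 5 Rates for minimax risk

The best exponent is defined as in [11]:

$$e(\Theta)=\sup\{t:\limsup_{n\to\infty}n^tr_n\le1\}.$$

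We use the conventions $2/0=\infty$ and $2/\infty=0$.

**Theorem 9.** *There is a universal constant $C$ such that the following hold for every comparison class $\Theta$, every $n\ge1$ and every $0<\epsilon\le1$.*

1. *If $n\epsilon^2\ge CL_\epsilon^2\,\mathcal K^{loc}_\epsilon$, then $r_n\le CL_\epsilon\epsilon^2$. If $CL_\epsilon\,n\epsilon^2<\mathcal K^{loc}_\epsilon$, then $r_n\ge\epsilon^2/32$.*

2. *If $n\epsilon^2\ge8\mathcal K^*_\epsilon$, then $r_n\le4L_\epsilon\epsilon^2+4/n$. If $5n\epsilon^2<\mathcal K^*_\epsilon$, then $R_n\ge n\epsilon^2/32$.*

3. *The exponent is*
$$e(\Theta)=\frac2{2+\alpha^{loc}},$$
*and it is related to the conditional entropy by the following table.*

| size of $\Theta$ | exponent |
|---|---|
| $\Theta$ is finite | $e(\Theta)=\infty$ |
| $\mathcal K^*_\epsilon$ is bounded | $e(\Theta)\ge1$ |
| $\mathcal K^*_\epsilon$ is unbounded and $\alpha^*=0$ | $e(\Theta)=1$ |
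| $0<\alpha^*<\infty$ | $e(\Theta)=2/(2+\alpha^*)$ |
| $\alpha^*=\infty$ (including $\mathcal K^*_\epsilon=\infty$ for some $\epsilon$) | $e(\Theta)=0$ |

*Proof.* Write $L=L_\epsilon$ and $\nu(\epsilon)=\mathcal K^{loc}_\epsilon/\epsilon^2$.

*Part 1, upper bound.* For $\delta\ge\epsilon$ choose a local rule at accuracy $\delta$ with $m+\delta^{-2}\log M\le\nu(\epsilon)-1$. Suppose we have a kernel $g$ with $D_\theta(g)\le150\delta$, and run the rule on fresh instances. If $M=1$, keep its output. If $M\ge2$, apply Lemma 6 with

$$\lceil5\delta^{-2}\log(20M)\rceil\le27\delta^{-2}\log M+1$$

further examples. In either case we use at most $27\nu(\epsilon)$ examples and obtain $D_\theta\le9\delta$ with probability at least $0.7$.

Repeat this $J$ times and apply Lemma 7. By Hoeffding's inequality, the result has $D_\theta\le72\delta\le150(\delta/2)$ except with probability $e^{-J/50}$. It can therefore serve as $g$ at scale $\delta/2$.

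Let $k=\lceil\log_2(1/\epsilon)\rceil$. Start from any kernel and perform this step at $\delta=2^k\epsilon,2^{k-1}\epsilon,\dots,\epsilon$, with $J=\lceil50\log(2(k+1)/\epsilon^2)\rceil$. This uses $O(L^2\nu(\epsilon))$ examples. The final kernel has $D_\theta\le72\epsilon$ with probability at least $1-\epsilon^2$, and $D_\theta^2\le2$ always. Lemma 5 gives risk $O(L\epsilon^2)$.

*Part 1, lower bound.* Suppose $r_n<\epsilon^2/32$, and take a method with risk below this value. Fix $\delta\ge\epsilon$. Given $g$, let $Q$ label $m=n-1$ instances independently according to the kernel $\tilde g$ of Lemma 5. Every $\theta$ with $D_\theta(g)\le150\delta$ satisfies the conditions of Lemma 8 with $R=(150^2+2)nL\delta^2$. The resulting local rule is measurable, since it uses $g$ only through its values at the instances. Hence

$$\nu(\epsilon)\le n+120(150^2+2)nL\le CLn.$$

*Part 2, upper bound.* For $j=0,1,\dots$ let $\delta_j=2^j\epsilon$, stopping at the first $\delta_j\ge\sqrt2$. Choose a rule at accuracy $\delta_j$ with $\log M_j+m_j\delta_j^2\le\mathcal K^*_\epsilon$, and run it $2(j+1)$ times on fresh instances. The total number of instances used is at most

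$$\sum_{j\ge0}2(j+1)4^{-j}\mathcal K^*_\epsilon/\epsilon^2=\tfrac{32}9\,\mathcal K^*_\epsilon/\epsilon^2<n/2.$$

Give each kernel of level $j$ the weight $w_j=4^{-j-1}e^{-\mathcal K^*_\epsilon}$. These weights sum to at most 1. Let $I$ be the first level $j$ that contains a kernel with $D_\theta\le\delta_j$. The last level always does. Then $\Pr(I\ge j)\le16^{-j}$, so

$$E\,4^I\le4/3,\qquad E\log(1/w_I)\le\mathcal K^*_\epsilon+2.$$

Modify all kernels by Lemma 5, run the Bayes method on the remaining examples, and average its predictions, of which there are at least $n/2$. By (2),

$$r_n\le\tfrac{10}3L\epsilon^2+2(\mathcal K^*_\epsilon+2)/n\le4L\epsilon^2+4/n.$$

*Part 2, lower bound.* Suppose an on-line method has cumulative regret below $R=n\epsilon^2/32$ for all $\theta$. For $\delta\ge\epsilon$ let $n'=\lceil n\epsilon^2/\delta^2\rceil\le n$ and $m=n'-1$. The average $\hat q$ of its first $n'$ kernels uses $m$ examples and has $E_\theta D_\theta(\hat q)^2\le R/n'\le\delta^2/32$.

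Let $Q$ generate labels one at a time from the method's own predictions. The relative entropy in Lemma 8 is then the cumulative regret of the first $m$ rounds, which is at most $R$. Thus

$$\log\mathcal N_\delta(m)+m\delta^2\le120R+n\epsilon^2\le5n\epsilon^2.$$

This holds for all $\delta\ge\epsilon$, so $\mathcal K^*_\epsilon\le5n\epsilon^2$.

*Part 3.* If $0<t<2/(2+\alpha^{loc})$, then $\epsilon=n^{-t/2}$ satisfies the first condition of part 1 for large $n$, so $e(\Theta)\ge t$. Conversely, let $0<t<e(\Theta)$. For small $\epsilon$, the sample size $n=\lceil(33/\epsilon^2)^{1/t}\rceil$ has $r_n<\epsilon^2/32$. Part 1 gives $\nu(\epsilon)\le CLn$, so $2+\alpha^{loc}\le2/t$. This proves the formula.

In the same way, the upper bound of part 2 gives $e(\Theta)\ge2/(2+\alpha^*)$. If $0<t<\min\{e(\Theta),1\}$, then $R_n=O(n^{1-t})$ by (1). Taking $n$ to be a large multiple of $\epsilon^{-2/t}$ in the lower bound of part 2 gives $\mathcal K^*_\epsilon=O(\epsilon^{2-2/t})$. Hence

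$$\min\{e(\Theta),1\}=2/(2+\alpha^*).$$

If $e(\Theta)>1$, then $R_n$ is bounded, and taking $n$ to be a large multiple of $\epsilon^{-2}$ shows that $\mathcal K^*_\epsilon$ is bounded. This gives the last four rows.

For finite $\Theta$, maximum likelihood errs with exponentially small probability. Lemma 5 with an exponentially small $\epsilon$ then gives the first row. ∎

By Lemma 4, the table contains every row of [11, Theorem 5]. When the class probabilities are bounded below, part 2 also gives the rate itself.

**Corollary 10.** *Suppose all $p_\theta(y|x)\ge\lambda>0$ and $\mathcal K^*_\epsilon\asymp\epsilon^{-\alpha}$ with $0<\alpha<\infty$. Then $r_n\asymp n^{-2/(2+\alpha)}$ and $R_n\asymp n^{\alpha/(2+\alpha)}$.*

*Proof.* Let $t=2/(2+\alpha)$. By Lemma 5, part 2 holds with a constant in place of $L_\epsilon$. It gives $r_n\le C_1n^{-t}$ and $R_n\ge c_1n^{1-t}$ for large $n$. By (1), $R_n=O(n^{1-t})$, and for every integer $b\ge1$,

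$$c_1(bn)^{1-t}\le R_{bn}\le C_2n^{1-t}+bn\,r_n.$$

A large fixed $b$ gives the lower bound on $r_n$. ∎

With a common marginal, every infinite class has unbounded entropy, so no exponent lies strictly between 1 and $\infty$. In general all these exponents occur, which is why the local entropy is needed.

For an example, fix $0<a\le2$ and index models by $s\in(0,1/4]$ and $b\in\{0,1\}$. Let $X=(s,B)$, where $B$ is a bit of mean $bs^a$, and take two classes with $p(1|x)=1/2+bs$. One instance reveals $s$, so $\mathcal K^*_\epsilon\le2+\log2$. Guessing $b=1$ exactly when some $B=1$ has been seen gives risk at most $4s^2(1-s^a)^n=O(n^{-2/a})$. Conversely, if $s^a=c/n$ with $c$ small, the samples for $b=0$ and $b=1$ are within total variation $1/2$, which forces risk of order $s^2$. So $e(\Theta)=2/a$.

## 6 Rates from ordinary metric entropy

By Lemma 4 and Theorem 9, every class satisfies

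$$e(\Theta)\ge\frac2{2+\overline{\mathbf{mo}}(\Theta)}. \tag{5}$$

One might expect equality whenever $\Phi$ has smaller order than $\Theta$. The true threshold is lower.

**Theorem 11.** *Let $\alpha=\overline{\mathbf{mo}}(\Theta)$ and $\gamma=\overline{\mathbf{mo}}(\Phi)$, with $0\le\gamma<\alpha<\infty$. Then*

$$\frac2{2+\alpha}\le e(\Theta)\le\max\Big\{\frac2{2+\alpha},\frac\gamma\alpha\Big\}.$$

*For every such pair $(\alpha,\gamma)$, every value in this interval is attained with two classes. Thus the two orders force $e(\Theta)=2/(2+\alpha)$ if and only if $\gamma\le2\alpha/(2+\alpha)$.*

*Proof.* Lemma 4 gives $\alpha^*\le\alpha$. The scale $\delta$ in that lemma is at least $\epsilon^{1+\alpha^*/2+o(1)}$, so it also gives

$$\alpha\le\max\{\alpha^*,\ \gamma(1+\alpha^*/2)\}.$$

Since $\gamma<\alpha$, we have $\alpha^*>0$, and hence $e(\Theta)=2/(2+\alpha^*)$. So either $\alpha^*=\alpha$ or $\alpha\le\gamma/e(\Theta)$. This proves the bounds.

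For the examples, define the *$\kappa$-prefix* of a sequence $s\in\{\pm1\}^{\mathbb N}$ to be $(s_1,\dots,s_J)$, where $J$ is random with $\Pr(J\ge k)=k^{-2/\kappa}$. The $0$-prefix is empty. If two sequences first differ at position $k$, the laws of their $\kappa$-prefixes have squared distance $2k^{-2/\kappa}$. This family of laws therefore has order $\kappa$.

Fix $0\le\kappa\le\gamma$ and index models by pairs of sequences $(s,s')$. The instance has three independent parts: an integer $U\ge1$ with $\Pr(U\ge k)=k^{-2/\alpha}$, the $\kappa$-prefix of $s$, and the $\gamma$-prefix of $s'$. Let $p(1|x)=1/2+s_U/4$. The marginals have order $\gamma$.

Models that agree in the first $k$ positions of both sequences have squared distance $O(k^{-2/\alpha})$. By the Gilbert–Varshamov bound, there are $e^{ck}$ sequences $s$ that differ pairwise in at least $k/4$ of the first $k$ positions. Each of these positions has probability at least $c'k^{-1-2/\alpha}$, so the corresponding squared distances are at least $c''k^{-2/\alpha}$. Hence $\Theta$ has order $\alpha$.

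If $\kappa>0$, then $\lceil2k^{2/\kappa}\rceil$ instances reveal $s_1,\dots,s_k$ with probability at least $1-e^{-2}>3/4$. They then determine a single kernel with $D_\theta^2\le2k^{-2/\alpha}$. So $\mathcal K^*_\epsilon=O(\epsilon^{2-2\alpha/\kappa})$ and $e(\Theta)\ge\kappa/\alpha$.

On the other hand, fixing $s'$ gives a subclass with orders $(\alpha,\kappa)$, and passing to a subclass cannot decrease the exponent. The bounds already proved now give $e(\Theta)=\max\{2/(2+\alpha),\kappa/\alpha\}$. Letting $\kappa$ range over $[0,\gamma]$ fills the interval. ∎

In generative models the marginals are as rich as the whole class, so Theorem 11 does not apply. Equality in (5) still holds under convexity. For smooth densities and misclassification loss, a result in this spirit is due to Marron [17].

**Theorem 12.** *Let $\mathcal G$ be any nonempty convex set of distributions on the instances, with the metric $H$. Let $\Theta$ consist of all models with arbitrary class probabilities and with class-conditional distributions in $\mathcal G$. Then $\overline{\mathbf{mo}}(\Theta)=\overline{\mathbf{mo}}(\mathcal G)$, and*

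$$e(\Theta)=\frac2{2+\overline{\mathbf{mo}}(\mathcal G)}.$$

*Proof.* The class $\Theta$ contains an isometric copy of $\mathcal G$. It is covered by combining $K$ covers of $\mathcal G$ with a cover of the simplex. So the two orders agree, and (5) gives one inequality. Also $e(\Theta)\le1$, since $\Theta$ has an infinite subclass with a common marginal.

Fix $0<t'<t<e(\Theta)$. It remains to prove $\overline{\mathbf{mo}}(\mathcal G)\le2/t'-2$. Below, $C$ denotes constants depending only on $\Theta,t,t'$. In particular $r_n<Cn^{-t}$ for all $n$.

Let $S\subseteq\mathcal G$ be finite and $\epsilon$-separated, with $\epsilon\le1$. Draw $G$ uniformly from $S$, and then draw $Z_1,Z_2,\dots$ independently from $G$. The posterior mean $\bar G_s=E[G|Z_1,\dots,Z_s]$ lies in $\mathcal G$. Put

$$k(s)=E\,D_{KL}(G\|\bar G_s),\qquad h(s)=E\,H(G,\bar G_s)^2,\qquad f=dG/d\bar G_0.$$

The posterior mean minimizes expected relative entropy among all estimates based on $s$ observations. In particular, $k$ is nonincreasing.

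We use models with two equally likely classes, having distributions $P$ and $Q$. In such a model the true kernel has expected logarithmic loss $\log2-JS(P,Q)$, where

$$JS(P,Q)=\tfrac12D_{KL}\big(P\|\tfrac{P+Q}2\big)+\tfrac12D_{KL}\big(Q\|\tfrac{P+Q}2\big)\ge\tfrac14H(P,Q)^2.$$

*Step 1: large likelihood ratios are rare.* Draw independent copies $G^{y,i}$ of $G$ for $y\in\{1,2\}$ and $i\le n^2$. Give class $y$ the distribution $G^y=n^{-2}\sum_iG^{y,i}\in\mathcal G$. An example is generated by choosing $(y,i)$ uniformly and sampling from $G^{y,i}$.

With probability at least $1-1/n$, the index $i$ of the $n$th example has not occurred before. Given this event, its label is uniform and independent of everything the learner sees. So every method has expected logarithmic loss at least $(1-1/n)\log2$, and therefore $E\,JS(G^1,G^2)\le r_n+1/n$. By convexity,

$$E\,H(G^1,\bar G_0)^2\le E\,H(G^1,G^2)^2\le Cn^{-t}.$$

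The set where $dG^1/d\bar G_0>4$ has $G^1$-measure at most $4H(G^1,\bar G_0)^2$. For each $i$ it contains the set where $dG^{1,i}/d\bar G_0>4n^2$. Hence $E\,G\{f>4n^2\}\le Cn^{-t}$ for every $n$. Integrating this tail bound gives

$$E\int\log_+(f/T)\,dG\le CT^{-t/2}\qquad(T\ge1). \tag{6}$$

In particular, $k(0)\le C$.

*Step 2: comparison of $k$ and $h$.* Fix $n\ge2$. Let $Q=(1-1/n)\bar G_s+\bar G_0/n$ and $T=n^{2/t}$. The density $v=dQ/d\bar G_0$ is at least $1/n$. Where $f>v$, we have $\log(f/v)\le\log(nT)+\log_+(f/T)$ and $(\sqrt f-\sqrt v)^2\le f$. So (4) gives

$$D_{KL}(G\|Q)\le(2+\log(nT))H(G,Q)^2+\int\log_+(f/T)\,dG.$$

Using (6) and $H(G,Q)^2\le H(G,\bar G_s)^2+2/n$, we obtain

$$k(s)\le\Lambda\,(h(s)+1/n),\qquad\Lambda=C\log n\ge1. \tag{7}$$

*Step 3: a classifier improves the estimate of $G$.* Reweighting an estimate by a classifier is the idea behind noise-contrastive and boosted density estimation [10, 8]. Given $G$ and $Z_1,\dots,Z_s$, consider the model with distribution $G$ for class 1 and $\bar G_s$ for class 2. It belongs to $\Theta$, and $n-1$ of its examples can be simulated from $\bar G_s$ and $Z_{s+1},\dots,Z_{s+n}$.

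Train a method of risk at most $Cn^{-t}$ on these examples. Let $q(x)$ be the probability it gives to class 1, and let $\ell$ be its regret. Let $Q'$ be the distribution proportional to $q\,\bar G_s$. This is almost surely well defined, because $G\ll\bar G_s$ and $\ell<\infty$. Applying $\log z\le z-1$ twice,

$$\begin{aligned}
D_{KL}(G\|\bar G_s)-D_{KL}(G\|Q')&=\int\log(2q)\,dG-\log\int2q\,d\bar G_s\\
&\ge\int\log(2q)\,dG+\int(1-2q)\,d\bar G_s\\
&\ge\int\log(2q)\,dG+\int\log(2-2q)\,d\bar G_s\\
&\ge2JS(G,\bar G_s)-2\ell.
\end{aligned}$$

Taking expectations and using (7),

$$k(s+n)\le k(s)-\tfrac12h(s)+Cn^{-t}\le\Big(1-\frac1{2\Lambda}\Big)k(s)+Cn^{-t}.$$

After $j=\lceil2\Lambda\log n\rceil=O(\log^2n)$ steps from $s=0$, this gives $k(jn)\le Cn^{-t}\log n$. Since $n$ is arbitrary and $k$ is nonincreasing, $k(s)\le C(1+s)^{-t'}$ for all $s$.

*Step 4: counting.* Choose $s=O(\epsilon^{-2/t'})$ with $h(s)\le k(s)\le\epsilon^2/8$. Then the member of $S$ nearest to $\bar G_s$ is $G$ with probability at least $1/2$. The mutual information between $G$ and $Z_1,\dots,Z_s$ is $\sum_{i<s}k(i)\le Cs^{1-t'}$. By Fano's inequality,

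$$\tfrac12\log|S|-\log2\le C\epsilon^{2-2/t'}.$$

The constant does not depend on $S$, so $\overline{\mathbf{mo}}(\mathcal G)\le2/t'-2$. ∎

## 7 Rates for cumulative minimax risk

The nonparametric cases of [11, Theorem 6] extend to all classes. The exact constant of the finite dimensional case extends when the marginals have dimension zero.

**Theorem 13.** *Let $\Theta$ be any comparison class.*

1. *If $\log(1+\mathcal K^*_\epsilon)/\log(1/\epsilon)\to\alpha\in(0,\infty]$, then $\log R_n\sim\frac{\alpha}{2+\alpha}\log n$, where the fraction is 1 for $\alpha=\infty$.*

2. *If $\mathbf{dim}(\Theta)=D<\infty$ and $\overline{\mathbf{dim}}(\Phi)=D_0$, then*
$$\frac{D-D_0}2\le\liminf_{n\to\infty}\frac{R_n}{\log n}\le\limsup_{n\to\infty}\frac{R_n}{\log n}\le\frac D2.$$

*Proof.* In part 1 the upper bound follows from (1) and Theorem 9. For $2/(2+\alpha)<t<1$ and $\epsilon=n^{-t/2}$, we have $\mathcal K^*_\epsilon>5n\epsilon^2$ for large $n$. So $R_n\ge n^{1-t}/32$.

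In part 2, the cover with $m=0$ from Lemma 4, together with Lemma 5 and (2), gives $R_n\le\mathcal K_{\delta/2}(\Theta)+3nL_\delta\delta^2$. Taking $\delta=1/(\sqrt n\log n)$ proves the upper bound.

For the lower bound, keep this $\delta$ and let $\epsilon=(\log n)/\sqrt n$. A maximal $\epsilon$-separated subset of $\Theta$ has $n^{D/2+o(1)}$ members. It has a subset $S$ of size at least $n^{(D-D_0)/2-o(1)}$ whose marginals are within $\delta$ of one marginal $\mu$. Let $A_\theta$ be the event that maximum likelihood over $S$ selects $\theta$ and that $d\mu_\theta^n\le2\,d\mu^n$ at the observed instances. These events are disjoint, and

$$P_\theta^n(A_\theta)\ge1-|S|e^{-n\epsilon^2/2}-2\sqrt n\,\delta=1-o(1).$$

An on-line method defines a conditional distribution $Q$ on label sequences, and its cumulative regret is $D_{KL}(P_\theta^n\|\mu_\theta^n\otimes Q)$. Some $\theta\in S$ has $(\mu^n\otimes Q)(A_\theta)\le1/|S|$, and hence $(\mu_\theta^n\otimes Q)(A_\theta)\le2/|S|$. Now apply (3). ∎

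When $D_0>0$, dimensions do not determine the constant. Let $X$ and $Y$ be independent bits with the same unknown mean. Under a uniform prior, the expected posterior variance at round $t$ is $1/(6(2t+1))$. Pinsker's inequality gives $R_n\ge\frac16\log n-O(1)$. If $Y$ is instead a fair bit, then $R_n=0$. Both classes have $D=D_0=1$. Both also have bounded $\mathcal K^*_\epsilon$, since the empirical distribution of $m$ bits has expected squared Hellinger error at most $1/m$.

## 8 Assouad density and the Vapnik-Chervonenkis dimension

In noisy two-class learning, the label is $f(X)$ for some $f$ in a family $\mathcal F$ of $\pm1$-valued functions, flipped with probability $\lambda\in(0,1/2)$. The Assouad density of $\mathcal F$ is the infimum of all $a>0$ such that $\mathcal F$ has $O(n^a)$ restrictions to any $n$ points.

For finite VC dimension, [11, Theorem 13] identifies this density as the supremum, over fixed marginals, of $\limsup R_n/\log n$. For an unknown marginal, Wu and Szpankowski [19] prove an upper bound of order $\log n$ with a constant proportional to the VC dimension. The density cannot replace the VC dimension in such a bound.

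**Theorem 14.** *For every integer $d\ge2$ there is a family $\mathcal F$ of Assouad density at most 1 such that, when all marginals are allowed,*

$$\liminf_{n\to\infty}\frac{R_n}{\log n}\ge\frac{c_\lambda d}{5\log d},\qquad c_\lambda=\log2+\lambda\log\lambda+(1-\lambda)\log(1-\lambda).$$

*Proof.* An instance is a pair $(v,j)$, where $v$ is a finite string over the alphabet $\{\pm1\}^d$ and $1\le j\le d$. For an infinite string $s$, let $f_s(v,j)$ be the $j$th bit of $s_{k+1}$ if $v=(s_1,\dots,s_k)$ for some $k\ge0$, and $-1$ otherwise.

The values of $f_s$ on $n$ instances are determined by the longest of their strings that is a prefix of $s$, if there is one, and by the next letter of $s$. So there are at most $2^dn+1$ restrictions, and the density is at most 1.

Draw $s$ uniformly. Let the marginal choose a depth $k\ge0$ with probability $(1-1/d)d^{-k}$, take $v=(s_1,\dots,s_k)$, and choose $j$ uniformly. Fix $(k,j)$ with $d^{k+1}\le n$. This instance has probability $(1-1/d)d^{-k-1}$, and the deeper instances have total probability $d^{-k-1}$. So with probability at least $\frac13(1-e^{-1})>\frac15$, it appears within $n$ rounds and before any deeper instance.

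At that first appearance, the value of $f_s$ is a fair bit independent of all observations, and the expected regret is at least $c_\lambda$. There are $d\lfloor\log_dn\rfloor$ such pairs $(k,j)$, and the expected regret of every other round is nonnegative. ∎

## 9 Conclusions

For every comparison class, the exponent of the minimax risk is $2/(2+\alpha^{loc})$. Ordinary metric entropy gives the right exponent when the set of marginals is below the threshold of Theorem 11, and for convex generative models. In general it cannot, since classes with the same pairwise distances can have exponents $0$ and $\infty$.

Three questions remain. First, the finite-sample bounds in part 1 of Theorem 9 differ by logarithmic factors, and we have not determined the best such factors. Second, we do not have the exact constant in the cumulative risk when the marginals have positive dimension. Sections 7 and 8 show that neither the metric dimensions nor the Assouad density supply it in general. Third, the methods used here may search exponentially large covers, and it would be useful to know for which classes the same rates can be reached efficiently.
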